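# The Min-Max Complexity of Intermittent Communication for Convex Objectives with Superlinear Growth

Claude

*Autonomous unpublished manuscript*

**Abstract.** Suppose $M$ machines communicate $R$ times and each computes $K$ stochastic gradients per round. For large $K$, the worst smooth convex objective gains nothing from parallelism, while a quadratic gains a full factor of $M$. We study objectives in between, which may be far from quadratic but whose growth lies between two powers $1<q\le 2\le p$. We give an algorithm whose error for large $K$ is of order $(KR)^{-1/2}(M^{-1/2}+R^{-\gamma})$, where $\gamma=(p-1)(q-1)/(p-q)$. A lower bound for all randomized algorithms shows that this exponent is optimal.

## 1 Introduction

Stochastic convex optimization with intermittent communication is well understood in two cases. For $H$-smooth convex objectives with a minimizer of norm at most $B$ and gradient variance $\sigma^2$, Woodworth, Bullins, Shamir and Srebro (2021) showed that the min-max error is, up to a factor $\log^2M$,

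$$\frac{HB^2}{K^2R^2}+\min\Big\{\frac{\sigma B}{\sqrt{MKR}},HB^2\Big\}+\min\Big\{\frac{HB^2}{R^2},\frac{\sigma B}{\sqrt{KR}}\Big\}. \tag{1}$$

For quadratics the last term is absent (Woodworth et al., 2020). The difference is sharpest when $M$ and $R$ are fixed and $K$ grows. Quadratics then enjoy a *linear speedup*, meaning error $O(\sigma B/\sqrt{MKR})$, while (1) reduces to the error of a single machine.

Attempts to bridge the two cases have measured how close the objective is to a quadratic. Yuan and Ma (2020) bound its third derivative, and Sadchikov et al. (2024) bound the smoothness of a non-quadratic remainder. Their convex guarantees, like those of Khaled et al. (2025), contain terms that decay more slowly than $K^{-1/2}$, so they need more rounds as $K$ grows. For a Lipschitz Hessian and zero-respecting algorithms this is unavoidable (Woodworth et al., 2021, Theorem 3). Other progress relies on strong convexity (Spiridonoff et al., 2021) or on a different oracle (Bullins et al., 2021; Novoselov et al., 2026).

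The proof of (1) suggests another question. Its hard instance is a chain $\sum_i\psi(x_{i+1}-x_i)$ in which $\psi'$ is an arctangent, and the oracle can hide a link because $\psi$ has linear tails. **What happens if the tails grow like $|s|^{1.1}$, or $|s|^{3/2}$? How does the value of a round of communication depend on the rate of growth?**

In this paper, we show that any superlinear power changes the answer qualitatively. For objectives with growth exponents $q$ and $p$, the single-machine term in (1) is replaced by

$$\frac{\sigma B}{\sqrt{KR}}\cdot R^{-\gamma},\qquad \gamma=\frac{(p-1)(q-1)}{p-q}. \tag{2}$$

Consequently $O(M^{1/(2\gamma)})$ rounds give a linear speedup for all large $K$, in every dimension and without strong convexity. For a regression loss with tails $|s|^{3/2}$, this is $O(\sqrt M)$ rounds for every design matrix. The exponent tends to $0$ as $q\to1$ and to $\infty$ as $p,q\to2$, so it connects the two known cases.

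Our algorithm uses both parallelism and local computation. All machines estimate the gradient, and one machine chooses a direction by optimizing a magnified copy of the objective, on which the noise is relatively small. The lower bound rests on a new uniformly smooth norm whose gradient reveals only one coordinate at a time.

## 2 Setting and Notation

We use the model of Woodworth et al. (2021). The objective $F:\mathbb R^d\to\mathbb R$ is convex and $H$-smooth, with a minimizer $x^*$ satisfying $\|x^*\|\le B$. A query at $x$ returns a fresh sample $g(x)$ with $\mathbb Eg(x)=\nabla F(x)$ and $\mathbb E\|g(x)-\nabla F(x)\|^2\le\sigma^2$.

Each of $M$ machines makes $K$ sequential queries in each of $R$ rounds. A query may depend on shared random bits, on everything from earlier rounds, and on the same machine's earlier answers. Its norm is unrestricted.

Write $f=F-F^*$, and let $D_F(x;v)=F(x+v)-F(x)-\langle\nabla F(x),v\rangle$ be the Bregman divergence. We fix $1<q\le2\le p<\infty$ with $q<p$. Constants $c,c_0,c_1$, and those hidden in $\lesssim$ and $\asymp$, depend only on $p$ and $q$.

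**Definition 1.** $F$ has *$(q,p)$-growth* with constant $\kappa\ge1$ if, for all $x$ and $v$,

$$D_F(x;tv)\le\kappa t^q\big(f(x)+f(x+v)\big)\qquad\text{for }t\in[0,1], \tag{S}$$

$$f\big(x+b(x^*-x)\big)\le\kappa b^pf(x)\qquad\text{for }b\ge1. \tag{G}$$

Condition (S) says that curvature seen over a short step forces growth of order at least $q$ over a long one. It bounds the order-$q$ Frank–Wolfe curvature (cf. Jaggi, 2013) of each sublevel set by its level. No non-constant Lipschitz objective satisfies it. Condition (G) limits the cost of overshooting the minimizer.

Both conditions are invariant under affine changes of variables and rescaling of $F$. Quadratics satisfy them for all $q,p$ with $\kappa=2$. Many other examples come from the following result, proved in Appendix E.

**Proposition 1.** *Suppose that for all $x,v$ and $t\in[0,1]$,*

$$L^{-1}t^pD_F(x;v)\le D_F(x;tv)\le Lt^qD_F(x;v). \tag{3}$$

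*Then $F$ has $(q,p)$-growth with $\kappa=(2L)^{q/(q-1)}$. Condition (3) holds in the following cases.*

1. *$F$ is a convex quadratic plus $\sum_i\psi(\langle a_i,x\rangle-y_i)$, where $\psi(s)=(\varsigma^2+s^2)^{\rho/2}$, $\varsigma\ge0$ and $\rho>1$. Here $q=\min\{\rho,2\}$, $p=\max\{\rho,2\}$, and $L$ depends only on $\rho$.*
2. *$D_F(x;y-x)\le\theta D_F(y;x-y)$ for all $x,y$. Here $q=1+1/\theta$, $p=1+\theta$ and $L=1$.*

The first case uses a Bregman estimate familiar from $\ell_p$ regression (Adil et al., 2019). In the second, $1/\theta$ is the symmetry coefficient of Bauschke et al. (2017).

## 3 The Lower Bound

We begin with what no algorithm can achieve. Let $\bar R=R(1+\log M)$.

**Theorem 1.** *Let $r\ge2$ and $\kappa\ge c_0r^2$. For any $H,B,\sigma>0$, any $M,K,R\ge1$, any sufficiently large $d$, and any randomized algorithm, there are an objective with $(q,p)$-growth with constant $\kappa$ and an oracle as in Section 2 such that*

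$$\mathbb Ef(\hat x)\gtrsim\frac{HB^2}{r^2(KR)^{2+c_1/r}}+\min\Big\{\frac{\sigma B}{\sqrt{MKR}},HB^2\Big\}+\bar R^{-c_1/r}\min\Big\{\frac{HB^2}{r^2\bar R^2},\frac{\sigma B}{\sqrt K\,\bar R^{1/2+\gamma}}\Big\}.$$

Taking $r=2+\log\bar R$ makes $\bar R^{c_1/r}$ a constant. Taking $r$ to be a large constant gives an exponent arbitrarily close to $\gamma$ with $\kappa$ independent of $M,K,R$.

**Proof Sketch.** We use an oracle that reveals the next coordinate of a chain with probability $1/K$, as in Arjevani et al. (2023) and Woodworth et al. (2021). A random rotation handles general algorithms (Woodworth and Srebro, 2016; Carmon et al., 2020). A chain of length $N\asymp\bar R$ then cannot be completed.

To have bounded variance, this oracle needs the hidden partial derivative to be bounded, while (S) demands superlinear growth. We meet the two requirements with separate terms:

$$F_0(w)=\Phi_1\big(\nu(w-\mathbf 1)\big)+\Phi_2\big(N^{-1/r}\|w\|_r\big),\qquad w\in\mathbb R^N.$$

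The norm $\nu$ couples the coordinates, and $\Phi_1$ is eventually linear. The second term never reveals a new coordinate. It grows as fast as (G) permits until it dominates the first, and only then does $\Phi_1$ turn linear.

The sooner this happens, the smaller the hidden derivative, so $\nu$ should be close to $\ell_\infty$. (This is also the hard geometry for conditional gradient methods; see Guzmán and Nemirovski, 2015.) The usual chain uses the $\ell_q$ norm of successive differences, which is a factor of order $N$ from $\ell_\infty$. We construct a $q$-uniformly smooth chain norm that is only a factor $N^{1-1/q+O(1/r)}$ away. The hidden derivative is then $N^{\gamma+O(1/r)}$, which yields (2). Appendices A–C give the full proof.

## 4 A Matching Upper Bound and an Optimal Algorithm

The two methods that attain (1) are based on AC-SA (Lan, 2012). Minibatch Accelerated SGD and Single-Machine Accelerated SGD have errors of order at most

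$$\frac{HB^2}{R^2}+\frac{\sigma B}{\sqrt{MKR}}\qquad\text{and}\qquad\frac{HB^2}{K^2R^2}+\frac{\sigma B}{\sqrt{KR}}, \tag{4}$$

respectively. We run both with projection onto $\mathcal B=\{u:\|u\|\le B\}$.

Our method, **Magnified Accelerated SGD**, maintains an iterate $x$ and two auxiliary points $y,z\in\mathcal B$. An iteration has a stepsize $a\le1$, a magnification $b\ge1$ and weights $\omega,\lambda>0$. It takes two rounds.

1. The machines average $MK$ stochastic gradients at $x$ to obtain $\hat g$.
2. One machine runs $K$ steps of AC-SA over $\mathcal B$, starting from $z$, on
$$\varphi(u)=\langle\hat g,u\rangle+\omega F\big(x+b(u-x)\big)+\frac{\lambda}{32}\|u-y\|^2. \tag{5}$$
With output $\bar u$, it sets $x\leftarrow x+a(\bar u-x)$. It also updates $y$ and $z$ from its AC-SA iterates.

Each machine sends $O(1)$ vectors per round. Appendix D specifies the updates and parameters.

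The local machine explores $F$ at $b/a$ times the length of the step that is actually taken. By (S), a weight $\omega=\kappa a^{q-1}b^{-q}$ is enough to account for the curvature along that step. The local noise is therefore multiplied by $\omega b=\kappa(a/b)^{q-1}$. Condition (G) allows $b$ of order $a^{-(q-1)/(p-q)}$, and for $a\asymp1/R$ the multiplier is of order $R^{-\gamma}$.

Combining a shared gradient with a local subproblem goes back to DANE (Shamir et al., 2014). Subproblems on a *contracted* copy of the objective appear in Doikov and Nesterov (2020), and carrying the inner solver's state between iterations is the idea of gradient sliding (Lan, 2016). Here we enlarge the copy, which suppresses the noise.

**Theorem 2.** *Let $\gamma'=(2-q)(p-1)/(p-q)\in[0,1]$. If $F$ has $(q,p)$-growth with constant $\kappa$, then for all $M,K,R\ge1$ and all $d$, Magnified Accelerated SGD satisfies*

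$$\mathbb Ef(\hat x)\lesssim\frac{\sigma B}{\sqrt{MKR}}+\kappa^c\Big(\frac{\sigma B}{\sqrt K\,R^{1/2+\gamma}}+\frac{HB^2}{K^2R^{2-\gamma'}}\Big).$$

Now choose whichever has the best guarantee among this method, Minibatch Accelerated SGD, and returning $0$. Comparing with Theorem 1 for logarithmic $r$ gives the min-max rate.

**Corollary 1.** *Suppose that either*

- *$K^{3/2}\ge(HB/\sigma)R^{\gamma+\gamma'-3/2}$ and $\kappa\ge c_0(2+\log\bar R)^2$, or*
- *$q=2$ and $\kappa\ge c_0(2+\log(K\bar R))^2$.*

*Then, up to factors polynomial in $\kappa$ and $1+\log M$, the min-max error is*

$$\frac{HB^2}{K^2R^2}+\min\Big\{\frac{\sigma B}{\sqrt{MKR}},HB^2\Big\}+\min\Big\{\frac{HB^2}{R^2},\frac{\sigma B}{\sqrt K\,R^{1/2+\gamma}}\Big\}.$$

For fixed $\kappa\ge4c_0$, we can instead take $r=\sqrt{\kappa/c_0}$. A linear speedup for all large $K$ is then possible with $O(M^{1/(2\gamma)})$ rounds, and requires $M^{1/(2\gamma)-O(\kappa^{-1/2})}$ rounds up to logarithms. In particular, no guarantee that holds for every $\kappa$ can have a better exponent, whatever its dependence on $\kappa$.

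## 5 Consequences and Remaining Gaps

### 5.1 Regression and Nearly Symmetric Divergences

For the objectives in Proposition 1(1) with $\rho\ne2$, a linear speedup for large $K$ takes at most

$$O\big(M^{|\rho-2|/(2\rho-2)}\big)$$

rounds, with a constant that depends only on $\rho$. This covers the chain of Woodworth et al. (2021) with $\psi$ replaced by $(1+s^2)^{\rho/2}$, for every $\rho>1$. For $\rho<2$ we take $\varsigma>0$ so that $F$ is smooth. For $\rho>2$ the loss is not globally smooth, but the proof of Theorem 2 uses smoothness only on the ball of radius $(2b+1)B$, and $b$ does not depend on $K$.

In Proposition 1(2), $O(M^{(\theta-1/\theta)/2})$ rounds suffice. This exponent vanishes as the divergence becomes symmetric, as it is for quadratics.

### 5.2 Avoiding Distant Queries

Magnification relies on the variance bound far from $x^*$, where it may be unrealistic. The proof of Theorem 2 also applies with $b=1$, in which case every query lies in $\mathcal B$. The exponents $\gamma$ and $\gamma'$ become $q-1$ and $2-q$. Thus $O(M^{1/(2q-2)})$ rounds suffice even if the variance is bounded only on $\mathcal B$.

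### 5.3 Open Cases

For $q<2$ and $K$ below the threshold in Corollary 1, our bounds need not match. For a fixed $\kappa$, they determine the exponent only to within $O(\kappa^{-1/2})$. Finally, Theorem 1 concerns the whole class in Definition 1, and the subclasses in Proposition 1 may admit faster rates.

## References

- D. Adil, R. Kyng, R. Peng, S. Sachdeva. Iterative refinement for $\ell_p$-norm regression. SODA, 2019.
- Y. Arjevani, Y. Carmon, J. Duchi, D. Foster, N. Srebro, B. Woodworth. Lower bounds for non-convex stochastic optimization. *Math. Program.*, 2023.
- K. Ball, E. Carlen, E. Lieb. Sharp uniform convexity and smoothness inequalities for trace norms. *Invent. Math.*, 1994.
- H. Bauschke, J. Bolte, M. Teboulle. A descent lemma beyond Lipschitz gradient continuity. *Math. Oper. Res.*, 2017.
- S. Bubeck, M. Cohen, J. Lee, Y. T. Lee, A. Mądry. $k$-server via multiscale entropic regularization. STOC, 2018.
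- B. Bullins, K. K. Patel, O. Shamir, N. Srebro, B. Woodworth. A stochastic Newton algorithm for distributed convex optimization. NeurIPS, 2021.
- Y. Carmon, J. Duchi, O. Hinder, A. Sidford. Lower bounds for finding stationary points I. *Math. Program.*, 2020.
- N. Doikov, Y. Nesterov. Contracting proximal methods for smooth convex optimization. *SIAM J. Optim.*, 2020.
- C. Guzmán, A. Nemirovski. On lower complexity bounds for large-scale smooth convex optimization. *J. Complexity*, 2015.
- M. Jaggi. Revisiting Frank–Wolfe. ICML, 2013.
- A. Khaled, S. Kale, A. Douillard, C. Jin, R. Fergus, M. Zaheer. Understanding outer optimizers in Local SGD. arXiv:2509.10439, 2025.
- G. Lan. An optimal method for stochastic composite optimization. *Math. Program.*, 2012.
- G. Lan. Gradient sliding for composite optimization. *Math. Program.*, 2016.
- A. Nemirovski, D. Yudin. *Problem Complexity and Method Efficiency in Optimization.* Wiley, 1983.
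- K. Novoselov, Y. Dorn, D. Dvinskikh, A. Gasnikov. The minimax complexity of federated optimization under interpolation. arXiv:2610.38354, 2026.
- A. Sadchikov, S. Chezhegov, A. Beznosikov, A. Gasnikov. Local SGD for near-quadratic problems. arXiv:2409.10478, 2024.
- O. Shamir, N. Srebro, T. Zhang. Communication-efficient distributed optimization using an approximate Newton-type method. ICML, 2014.
- A. Spiridonoff, A. Olshevsky, I. Paschalidis. Communication-efficient SGD: from Local SGD to one-shot averaging. NeurIPS, 2021.
- B. Woodworth, N. Srebro. Tight complexity bounds for optimizing composite objectives. NeurIPS, 2016.
- B. Woodworth et al. Is Local SGD better than minibatch SGD? ICML, 2020.
- B. Woodworth, B. Bullins, O. Shamir, N. Srebro. The min-max complexity of distributed stochastic convex optimization with intermittent communication. COLT, 2021.
- H. Yuan, T. Ma. Federated accelerated stochastic gradient descent. NeurIPS, 2020.

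## A A Uniformly Smooth Chain Norm

We repeatedly use the chain rule for divergences. For $a=(a_i)_i$,

$$D_{\Phi\circ a}(v;w)=D_\Phi\big(a(v);a(v+w)-a(v)\big)+\sum_i\partial_i\Phi(a(v))\,D_{a_i}(v;w). \tag{6}$$

For $r\ge2$, the function $\frac12\|\cdot\|_r^2$ is $(r-1)$-smooth with respect to $\|\cdot\|_r$ (Ball et al., 1994). Hence $D_{\|\cdot\|_r}(v;w)\le(r-1)\|w\|_r^2/(2\|v\|_r)$. This divergence is also at most $2\|w\|_r$, so

$$D_{\|\cdot\|_r}(v;w)\le r\|w\|_r^u/\|v\|_r^{u-1}\qquad\text{for }u\in[1,2]. \tag{7}$$

Let $N\ge2$ be a power of two, and put

$$\alpha=1-1/q,\qquad Q=8N^{\alpha+4/r},\qquad |v|_r=N^{-1/r}\|v\|_r.$$

We say a function has the *chain property* at $v$ if, for each $j\ge0$ with $v_{j+1}=\dots=v_N$, its partial derivatives at $v$ vanish in all coordinates $i\ge j+2$.

**Lemma 1.** *There is a norm $\nu$ on $\mathbb R^N$ that is differentiable and has the chain property at every $v\neq0$, and that satisfies $\frac23\|v\|_\infty\le\nu(v)\le Q|v|_r$ and*

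$$D_\nu(v;w)\lesssim r^2\frac{\nu(w)^q}{\nu(v)^{q-1}},\qquad D_\nu(v;w)\lesssim r^2N^{1-2\alpha}\frac{\nu(w)^2}{\nu(v)}.$$

**Proof.** Write $\operatorname{osc}_J(v)=\max_Jv-\min_Jv$. We first approximate the oscillation on each dyadic interval by nested smooth maxima, in the spirit of multiscale entropies on trees (Bubeck et al., 2018). We then make these approximations homogeneous and combine them.

*Step 1: smooth maxima that prefer the left.* Fix a dyadic interval $I\subseteq\{1,\dots,N\}$ of length $2^n\ge2$. Define

$$\tau_\ell=\frac{2^{(1+1/r)(\ell-n)}}{2r},\qquad\delta_0=0,\qquad\delta_\ell=2\delta_{\ell-1}+\frac{\tau_\ell}2.$$

Since $\sum_{i\ge0}2^{-i/r}\le2r$, we have $\delta_n\le1/2$. Let $h(t)=\int_0^t\min\{s_+,1\}\,ds$, so that $(t-\frac12)_+\le h(t)\le t_+$.

Set $m_{\{i\}}(v)=v_i$. For a dyadic $J\subseteq I$ of length $2^\ell$, with left half $J_0$ and right half $J_1$, set

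$$m_J=m_{J_0}+\tau_\ell\,h\Big(\frac{m_{J_1}-m_{J_0}-\delta_{\ell-1}}{\tau_\ell}\Big).$$

By induction, $m_J$ is convex and continuously differentiable, its gradient is a probability vector on $J$, it is at least the first coordinate in $J$, and

$$\max_Jv-\delta_\ell\le m_J(v)\le\max_Jv.$$

When $v$ moves by $w$, the increments of $m_{J_0}$ and $m_{J_1}$ lie in $[\min_Jw,\max_Jw]$. Also $D_h(\cdot\,;t)\le|t|^u$ for $u\in[1,2]$. Thus (6) gives

$$D_{m_J}(v;w)\le\tau_\ell^{1-u}\operatorname{osc}_J(w)^u+\max_{i\in\{0,1\}}D_{m_{J_i}}(v;w).$$

Let $A(v)=m_I(v)+m_I(-v)$. This function is even and convex. It satisfies $(\operatorname{osc}_I-1)_+\le A\le\operatorname{osc}_I$, $|A(v+w)-A(v)|\le\operatorname{osc}_I(w)$, and $D_A(v;w)\le2S_u(w)$, where

$$S_u(w)=\sum_{\ell=1}^n\tau_\ell^{1-u}\max_{J\subseteq I,\,|J|=2^\ell}\operatorname{osc}_J(w)^u\ \ge\ \operatorname{osc}_I(w)^u.$$

To check the chain property, suppose $v_{j+1}=\dots=v_N$. If $I\subseteq\{j+1,\dots,N\}$, then $v$ minimizes $A$ and the gradient is zero. Otherwise, take $i\in I$ with $i\ge j+2$, and let $J\subseteq I$ be the smallest dyadic interval containing $j+1$ and $i$. Then $j+1\in J_0$, $i\in J_1$, and

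$$m_{J_1}(v)\le v_{j+1}\le m_{J_0}(v)+\delta_{\ell-1}.$$

So $h'=0$ at this node, and $\partial_im_I(v)=0$. The same holds for $-v$, which proves the property for $A$.

*Step 2: homogenization.* Following Amemiya's formula for Orlicz norms, define the seminorm

$$o_I(v)=\inf_{t>0}\,t\big(4+A(v/t)^2\big).$$

Let $s=\operatorname{osc}_I(v)$. The inequality $4+(y-1)_+^2\ge2y$ and the choice $t=s/2$ give $2s\le o_I(v)\le4s$. If $s>0$, the infimum is attained. At a minimizer, $y=s/t$ satisfies $4+(y-1)_+^2\le4y$, so $t\in[s/5,s]$.

With this $t$ fixed, the differentiable function $t(4+A(\cdot/t)^2)$ majorizes the convex function $o_I$ and touches it at $v$. Hence $o_I$ is differentiable at $v$ with gradient $2A(v/t)\nabla A(v/t)$, and it inherits the chain property. Since $A(v/t)\le5$, we also get

$$D_{o_I}(v;w)\le\operatorname{osc}_I(w)^2/t+20\,t^{1-u}S_u(w).$$

We use this bound when $\operatorname{osc}_I(w)\le s$, and $D_{o_I}(v;w)\le2o_I(w)$ otherwise. In both cases,

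$$D_{o_I}(v;w)\lesssim S_u(w)/o_I(v)^{u-1}. \tag{8}$$

*Step 3: combining the intervals.* Let $a_I=(N/|I|)^{\alpha+2/r}o_I$ and $a_0(v)=|v_1|$. Define $\nu$ as the $\ell_r$ norm of these $N$ seminorms.

We have $\nu(v)\ge\max\{|v_1|,2\operatorname{osc}_{\{1,\dots,N\}}(v)\}\ge\frac23\|v\|_\infty$. We also have $\nu(v)\le8N^{\alpha+3/r}\|v\|_\infty\le Q|v|_r$. Entries that vanish at $v$ contribute neither to $\nabla\nu(v)$ nor to the sum in (6). Differentiability and the chain property follow, and we omit those entries below.

Let $e_{I,i}$ be the largest $a_J(w)$ over dyadic $J\subseteq I$ with $|J|=2^{-i}|I|\ge2$, and zero if there is no such $J$. For fixed $i$, each $J$ determines $I$, so $\sum_Ie_{I,i}^r\le\nu(w)^r$. By (8),

$$D_{a_I}(v;w)\lesssim r\sum_{i\ge0}2^{i[(1+1/r)(u-1)-u(\alpha+2/r)]}\frac{e_{I,i}^u}{a_I(v)^{u-1}}.$$

The power of two is at most $2^{-i/r}$ for $u=q$, and at most $N^{1-2\alpha}2^{-i/r}$ for $u=2$ and $2^i\le N$. Hölder's inequality gives

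$$\sum_I\Big(\frac{a_I(v)}{\nu(v)}\Big)^{r-1}\frac{e_{I,i}^u}{a_I(v)^{u-1}}\le\frac{\nu(w)^u}{\nu(v)^{u-1}}.$$

Summing over $i$ costs a further factor $2r$. The entry $a_0$ is handled in the same way, using $D_{a_0}(v;w)\le2|w_1|^u/|v_1|^{u-1}$. This bounds the sum in (6), and (7) bounds its first term. ∎

## B The Hard Instance and Its Extension to Large Norms

We first record how smoothness passes from a norm to a function of that norm.

**Lemma 2.** *Let $u\in(1,2]$, and let $\mathsf n$ be a norm with $D_{\mathsf n}(v;w)\le A\,\mathsf n(w)^u/\mathsf n(v)^{u-1}$ for $v\ne0$. Let $\zeta$ be continuous and nondecreasing, with $\zeta(0)=0$ and $\zeta(s)/s^{p-1}$ nonincreasing. If $\Phi'(s)=\zeta((s-s_0)_+)$ for some $s_0\ge0$, then*

$$D_{\Phi\circ\mathsf n}(v;w)\le(p+A)\,\mathsf n(w)^u\sup_{0<s\le\varrho}\frac{\zeta(s)}{s^{u-1}},\qquad\varrho=\max\{\mathsf n(v),\mathsf n(v+w)\}.$$

**Proof.** Call the supremum $Z$. For $0\le s'<s\le\varrho$,

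$$\zeta(s)-\zeta(s')\le(p-1)\zeta(s)\frac{s-s'}s\le(p-1)Z(s-s')^{u-1}.$$

So the first term of (6) is at most $pZ\,\mathsf n(w)^u$. The second is at most $AZ\,\mathsf n(w)^u$, and is absent if $v=0$. ∎

Set $b_0=Q^{q/(p-q)}$ and $\Gamma=b_0^{p-1}\lesssim N^{\gamma+c/r}$. Define

$$\zeta_1(s)=\min\{s,s^{q-1},(Qb_0)^{q-1}\},\qquad\zeta_2(s)=\min\{s^{p-1},Q^qs^{q-1}\}.$$

The two branches of $\zeta_2$ cross at $b_0$. Let $\Phi_1,\Phi_2$ vanish at zero, with $\Phi_1'=\zeta_1$ and $\Phi_2'(s)=\zeta_2((s-2)_+)$. Our base instance is

$$F_0(w)=\Phi_1(\nu(w-\mathbf 1))+\Phi_2(|w|_r).$$

**Lemma 3.** *$F_0$ is convex, has minimum $F_0(\mathbf 1)=0$, and has the following properties.*

1. *It has $(q,p)$-growth with constant $\lesssim r^2$.*
2. *It is $H_0$-smooth for some $H_0\asymp r^2N^{1+8/r}$, and $\|\nabla F_0(w)\|=O(\|w\|^{q-1})$ as $\|w\|\to\infty$.*
3. *If $w_i=0$ for all $i>j$, then $|\partial_{j+1}F_0(w)|\le\Gamma$ and $\partial_iF_0(w)=0$ for $i\ge j+2$.*
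4. *If $|w_N|\le1/4$, then $F_0(w)\ge1/8$.*

**Proof.** Convexity and the minimum are immediate, since $|\mathbf 1|_r=1$.

**1)** Let $e=w-\mathbf 1$, $E_1(s)=\min\{s^2,s^q\}$ and $E_2(s)=s\zeta_2(s)$. We claim that

$$F_0(w)\asymp E_1(\nu(e))+E_2(|e|_r). \tag{9}$$

The upper bound holds term by term. For the lower bound, note that $\Phi_1(s)\gtrsim E_1(s)$ for $s\le6Qb_0$, and consider two cases.

- If $|e|_r\le6$, then $\nu(e)\le6Qb_0$ and $E_2(|e|_r)\le|e|_r^p\lesssim E_1(\nu(e))$.
- If $|e|_r>6$, then $|w|_r-2\ge|e|_r/2$, so $\Phi_2(|w|_r)\gtrsim E_2(|e|_r)$. If moreover $\nu(e)>6Qb_0$, then $|e|_r>b_0$ and $E_2(|e|_r)=(Q|e|_r)^q\ge E_1(\nu(e))$.

This proves (9). Condition (G) follows because $E_i(bs)\le b^pE_i(s)$ for $b\ge1$.

For (S), apply Lemma 2 with $u=q$ to each term of $F_0$, using that $\zeta_i(s)\le E_i(s)/s$ and that $E_i(s)/s^q$ is nondecreasing. With $\varrho_1=\max\{\nu(e),\nu(e+v)\}$ we have $\nu(tv)\le2t\varrho_1$, so the first term contributes $\lesssim r^2t^qE_1(\varrho_1)$.

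For the second term, let $\varrho_2=\max\{|w|_r,|w+v|_r\}$. If $\varrho_2\le2$, it contributes nothing. Otherwise it contributes $\lesssim rt^qE_2(\varrho_2)$ by (7), and $\varrho_2\le2\max\{|e|_r,|e+v|_r\}$. Now (9) gives (S).

**2)** Apply Lemma 2 with $u=2$. The first term has smoothness $\lesssim r^2N^{1-2\alpha}Q^2$. The second has smoothness $\lesssim rb_0^{p-2}\le rQ^q$. Both are $\lesssim r^2N^{1+8/r}$. The gradient bound follows from $\zeta_1(s),\zeta_2(s)\le Q^qs^{q-1}$.

**3)** The gradient of the second term is supported on the support of $w$. For the first term, use the chain property at $w-\mathbf 1$. Every partial derivative of $\nu$ is at most $Q$ in absolute value, and $Q(Qb_0)^{q-1}=\Gamma$.

**4)** Here $\nu(w-\mathbf 1)\ge1/2$, and $\Phi_1(1/2)=1/8$. ∎

Next we make distant queries uninformative. We use a cutoff, as do Woodworth et al. (2021, Appendix B), but the function outside it must be chosen to preserve (G).

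Let $U\in\mathbb R^{d\times N}$ have orthonormal columns $u_1,\dots,u_N$. Put $x^*=U\mathbf 1$ and $G(x)=F_0(U^\top x)$. For $0<\mu\le H_0$ and a large constant $C=C(p)\ge1$, define

$$m(s)=\min\big\{\mu\max\{1,s/\sqrt N\}^{p-2},\,2CH_0\big\},\qquad\Omega(x)=\int_0^{\|x\|}s\,m(s)\,ds.$$

Let $\chi(x)=\chi_0(\|x\|/T)$, where $\chi_0$ is a fixed smooth function with values in $[0,1]$ that equals $1$ on $[0,1]$ and $0$ on $[2,\infty)$. Finally, set

$$W(x)=D_\Omega(x^*;x-x^*),\qquad F=\chi G+W.$$

**Lemma 4.** *For each $\mu$ there is a $T$, independent of $U$ and $d$, with the following properties. The function $F$ is convex and $O(H_0)$-smooth, has minimum $F(x^*)=0$, and has $(q,p)$-growth with constant $\lesssim r^2$. Moreover $F(x)\ge1$ for $\|x\|\ge T$.*

**Proof.** Almost everywhere, $m(\|x\|)I\preceq\nabla^2W(x)\preceq(p-1)m(\|x\|)I$. Also $m(bs)\le b^{p-2}m(s)$ for $b\ge1$. Writing $e=x-x^*$ and integrating along the segment from $x^*$ gives

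$$W(x)\asymp m(\|e\|)\|e\|^2.$$

For the lower bound here, use $m\ge\mu$ if $\|e\|\le4\sqrt N$. Otherwise use $\|x^*+te\|\ge\|e\|/4$ for $t\ge1/2$.

It follows that $W$ satisfies (G) with a constant depending only on $p$. It also satisfies (S), because $D_W(x;tv)\lesssim t^2m(\varrho)\varrho^2$ for $\varrho=\max\{\|e\|,\|e+v\|\}$. Since $G$ and $W$ both vanish at $x^*$, their sum has $(q,p)$-growth with constant $\lesssim r^2$.

For $T\ge2\sqrt N$, let

$$\ell(T)=\sup\{\|\nabla F_0(w)\|/s:\ s\ge T,\ \|w\|\le s\}\le2H_0.$$

If $p>2$, then $m(T)=2CH_0$ for large $T$. If $p=2$, then $q<2$, and $\ell(T)\to0$ by Lemma 3. In either case we can choose $T$ so that $m(T)\ge C\ell(T)$ and $W(x)\ge1$ for $\|x\|\ge T$.

For $\|x\|\ge T$, convexity gives $G(x)\le\|\nabla G(x)\|\|e\|\le2\ell(T)\|e\|^2$. This is at most $W(x)$ when $C$ is large enough. Hence $(G+W)/2\le F\le G+W$ everywhere.

The matrix $\nabla^2(\chi G)-\chi\nabla^2G$ is supported on $T\le\|x\|\le2T$. There its norm is $O(\ell(T))$, which is at most $m(T)$ for large $C$. Therefore $0\preceq\nabla^2F\preceq\nabla^2G+2\nabla^2W$ almost everywhere. All the gradients are locally Lipschitz, so $F$ is convex and $D_F\le2D_{G+W}$. These two comparisons transfer smoothness, (S) and (G) from $G+W$ to $F$. ∎

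## C Proof of Theorem 1

**The oracle.** Fix a threshold $\eta\in(0,1/4]$. Let $j(x)$ be the largest $i$ with $|\langle u_i,x\rangle|>\eta$, or $0$ if there is none. Let $w^j$ be $U^\top x$ with the coordinates after $j$ set to zero, and define

$$g_j^-(x)=\chi(x)\sum_{i\le j}\partial_iF_0(w^j)u_i+F_0(w^j)\nabla\chi(x)+\nabla\Omega(x),$$

$$g_j^+(x)=\chi(x)\,\partial_{j+1}F_0(w^j)\,u_{j+1},\qquad g_N^+=0.$$

For $j=j(x)$ and $w=U^\top x$, Lemma 3(3) shows that the remainder $\Delta=\nabla F-g_j^--g_j^+$ equals

$$\Delta(x)=\chi(x)\,U\big(\nabla F_0(w)-\nabla F_0(w^j)\big)+\big(F_0(w)-F_0(w^j)\big)\nabla\chi(x)-\mu x^*.$$

We have $\|w-w^j\|\le\eta\sqrt N$, and $\chi$ vanishes beyond radius $2T$. By choosing $\mu$, then $T$, then $\eta$, we can make $\sup_x\|\Delta(x)\|$ arbitrarily small, uniformly in $U$ and $d$.

At each query, draw independent Bernoulli variables $\xi,\xi'$ with means $\pi$ and $\pi'=1/(8MKR)$. The oracle returns

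$$g(x)=g^-_{j(x)}(x)+\frac\xi\pi\,g^+_{j(x)}(x)+\frac{\xi'}{\pi'}\,\Delta(x).$$

It is unbiased, and its variance is at most $(1/\pi-1)\Gamma^2$ plus an arbitrarily small amount. We take $\pi=1/K$, so that the variance is at most $K\Gamma^2$.

**Bounding progress.** Assign a count $S$ to each query. Each earlier round contributes the largest number of successes $\xi=1$ on any one machine. The current round contributes the earlier successes on the query's own machine. The output is assigned the count $S_{\rm end}$ after all $R$ rounds.

For $X_1,\dots,X_M\sim\mathrm{Bin}(K,1/K)$, Jensen's inequality gives $\mathbb E\max_iX_i\le\log(M\,\mathbb Ee^{X_1})\le2+\log M$. Let $N$ be the smallest power of two above $4R(2+\log M)$. With probability at least $5/8$, every $\xi'$ is zero and $S_{\rm end}<N$. Condition on such oracle seeds and on the algorithm's random bits, and draw $U$ uniformly.

Consider an auxiliary run in which a query $x$ with count $S$ receives $g_j^-(x)+(\xi/\pi)g_j^+(x)$, where $j$ is computed using only $u_1,\dots,u_S$. This answer depends only on $x$ and $u_1,\dots,u_{S+\xi}$. Every query that can see it has count at least $S+\xi$. By induction, a query or output with count $S$ is a function of $u_1,\dots,u_S$.

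Given those vectors, each later $u_i$ is uniform on the unit sphere of a subspace of dimension at least $d-N$. By Chebyshev's inequality,

$$\mathbb P\big(\|x\|\le2T,\ |\langle u_i,x\rangle|>\eta\big)\le\frac{4T^2}{\eta^2(d-N)}\qquad\text{for }i>S.$$

There are at most $N(MKR+1)$ such events, so for large $d$ none occurs with probability at least $7/8$. In that case the auxiliary run coincides with the true one. Indeed, the two indices $j$ agree when $\|x\|\le2T$, and both answers equal $\nabla\Omega(x)$ otherwise.

Thus, with probability at least $1/2$, either $\|\hat x\|\ge T$ or $|\langle u_N,\hat x\rangle|\le1/4$. Lemmas 3 and 4 then give $F(\hat x)\ge1/8$. So some fixed $U$ has $\mathbb EF(\hat x)\ge1/16$.

**Rescaling.** The function $x\mapsto\varepsilon F(\sqrt Nx/B)$ has the same growth constant and a minimizer of norm $B$. Its smoothness is $\lesssim\varepsilon r^2N^{2+8/r}/B^2$, and the rescaled oracle has variance at most $\varepsilon^2NK\Gamma^2/B^2$. We may therefore take

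$$\varepsilon\asymp\min\Big\{\frac{HB^2}{r^2N^{2+8/r}},\ \frac{\sigma B}{\Gamma\sqrt{KN}}\Big\}.$$

Since $N\asymp\bar R$ and $\Gamma\lesssim N^{\gamma+c/r}$, this proves the third term of the theorem.

For the first term, repeat the argument with $\pi=1$ and $N$ the smallest power of two above $KR$. Then $S_{\rm end}<N$ always holds, and the variance can be made arbitrarily small.

For the second term, we use a classical bound. Any algorithm with $n$ stochastic gradients has expected error $\gtrsim\min\{\sigma B/\sqrt n,HB^2\}$ on some convex $H$-smooth quadratic of one coordinate with $|x^*|\le B$ (Nemirovski and Yudin, 1983; Woodworth et al., 2021, Appendix C). Quadratics belong to our class, and we take $n=MKR$. The largest of the three bounds is at least their average. ∎

## D Proof of Theorem 2

**Parameters.** Let $a_0=(4\kappa^2)^{-1/(q-1)}$. For a stepsize $a\le a_0$, set

$$b=(a_0/a)^{\frac{q-1}{p-q}},\qquad\omega=\kappa a^{q-1}b^{-q},$$

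$$V=\frac{2(\omega b\sigma)^2}K+\frac{8\sigma^2}{MK},\qquad\lambda=\max\Big\{\frac{16\omega b^2H}{K^2},\frac{\sqrt{V/a}}B\Big\}.$$

These choices ensure that

$$\omega(1+\kappa b^p)\le2\kappa^2a^{q-1}b^{p-q}\le\tfrac12. \tag{10}$$

**Local updates.** Put $\beta_k=2/(k+1)$, $w_k=2k/(K(K+1))$ and $u_0=\bar u_0=z$. For $k=1,\dots,K$, compute

$$\begin{aligned}
v_k&=(1-\beta_k)\bar u_{k-1}+\beta_ku_{k-1},\\
G_k&=\hat g+\omega b\,g\big(x+b(v_k-x)\big)+\tfrac\lambda{16}(v_k-y),\\
u_k&=\Pi_{\mathcal B}(u_{k-1}-w_kG_k/\lambda),\\
\bar u_k&=(1-\beta_k)\bar u_{k-1}+\beta_ku_k.
\end{aligned}$$

With $\bar u=\bar u_K$, the new state is $x^+=x+a(\bar u-x)$, $z^+=u_K$ and $y^+=\sum_kw_kv_k$.

**Lemma 5.** *Let $Z=\frac12\|z-x^*\|^2+\frac1{32}\|y-x^*\|^2$, and let $Z^+$ be its value after the iteration. Conditionally on $(x,y,z)$,*

$$\mathbb E\big[f(x^+)+a\lambda Z^+\big]\le(1-a/2)f(x)+a\lambda Z+aV/\lambda.$$

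**Proof.** First condition on $\hat g$. The function $\varphi$ in (5) is $(\lambda/16)$-strongly convex. Its smoothness is at most $\omega b^2H+\lambda/16\le\lambda K^2/8$.

Let $W_k=\sum_{i\le k}w_i$, so that $W_K=1$, $W_k\beta_k=w_k$ and $W_k\beta_k^2\le4/K^2$. Put $P_k=W_k(\varphi(\bar u_k)-\varphi(x^*))$. Smoothness and strong convexity at $v_k$ give

$$P_k\le P_{k-1}+w_k\langle\nabla\varphi(v_k),u_k-x^*\rangle-\frac{\lambda w_k}{32}\|v_k-x^*\|^2+\frac\lambda4\|u_k-u_{k-1}\|^2.$$

The projection satisfies

$$w_k\langle G_k,u_k-x^*\rangle\le\frac\lambda2\big(\|u_{k-1}-x^*\|^2-\|u_k-x^*\|^2-\|u_k-u_{k-1}\|^2\big).$$

The error $\nabla\varphi(v_k)-G_k$ has conditional mean zero and variance at most $(\omega b\sigma)^2$. Young's inequality therefore gives

$$\mathbb E\,w_k\langle\nabla\varphi(v_k)-G_k,u_k-x^*\rangle\le\frac{w_k^2(\omega b\sigma)^2}\lambda+\frac\lambda4\mathbb E\|u_k-u_{k-1}\|^2.$$

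Sum over $k$, using $\sum_kw_k^2\le2/K$ and Jensen's inequality for $y^+$, to get

$$\mathbb E\big[\varphi(\bar u)-\varphi(x^*)+\lambda Z^+\big]\le\frac\lambda2\|z-x^*\|^2+\frac{2(\omega b\sigma)^2}{\lambda K}.$$

Now average over $\hat g$ as well. Since $y$ is fixed before $\hat g$ is drawn,

$$\mathbb E\langle\nabla F(x)-\hat g,\bar u-x^*\rangle\le\frac\lambda{32}\mathbb E\|\bar u-y\|^2+\frac{8\sigma^2}{\lambda MK}.$$

Adding the last two inequalities shows that $\mathbb E[X+\lambda Z^+]\le\lambda Z+V/\lambda$, where

$$X=\langle\nabla F(x),\bar u-x^*\rangle+\omega\big[f(x+b(\bar u-x))-f(x+b(x^*-x))\big].$$

Finally, apply (S) with $v=b(\bar u-x)$ and $t=a/b$. Together with convexity and (G), it gives

$$\begin{aligned}
f(x^+)&\le f(x)+a\langle\nabla F(x),\bar u-x\rangle+a\omega\big[f(x)+f(x+b(\bar u-x))\big]\\
&\le(1-a)f(x)+aX+a\omega(1+\kappa b^p)f(x).
\end{aligned}$$

The lemma follows from (10). ∎

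**The schedule.** If $R<16(\gamma+4)/a_0$, we run only Single-Machine Accelerated SGD. Then (4) implies the theorem, because $R^\gamma\lesssim\kappa^c$.

Otherwise, we run that method for $\lfloor R/2\rfloor$ rounds to initialize $x$, and set $y=z=0$. Let $a_j=2^{-j}a_0$, and let $J$ be the largest index with $16(\gamma+4)/a_J\le R$. For $j=0,\dots,J$, perform $\lceil2(\gamma+3)/a_j\rceil$ iterations with stepsize $a_j$, and then output $x$. These stages use at most $8(\gamma+4)/a_J\le R/2$ rounds.

Since $Z\le3B^2$, Lemma 5 shows that $n$ iterations with stepsize $a$ give

$$\mathbb Ef(x_{\rm end})\le e^{-an/2}\,\mathbb Ef(x_{\rm start})+6a\lambda B^2+2V/\lambda.$$

Write $\Lambda=b/a=a_0^{(q-1)/(p-q)}a^{-(p-1)/(p-q)}$. Then $\omega b=\kappa\Lambda^{1-q}$ and $\omega b^2=\kappa a\Lambda^{2-q}$. So the last two terms are at most a constant times

$$\mathcal E(a)=\kappa a^2\Lambda^{2-q}\frac{HB^2}{K^2}+\sigma B\sqrt{\frac aK}\Big(\kappa\Lambda^{1-q}+\frac1{\sqrt M}\Big).$$

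The three summands are proportional to $a^{2-\gamma'}$, $a^{1/2+\gamma}$ and $a^{1/2}$. Hence $\mathcal E(a_{j-1})\le2^{\gamma+2}\mathcal E(a_j)$. Each stage multiplies the previous error by at most $2^{-(\gamma+3)}$, so summing a geometric series gives

$$\mathbb Ef(\hat x)\lesssim\mathcal E(a_J)+2^{-\gamma J}\Big(\frac{HB^2}{K^2R^2}+\frac{\sigma B}{\sqrt{KR}}\Big).$$

Substituting $a_J\asymp1/R$ and $2^{-J}\asymp1/(a_0R)$ proves the theorem. ∎

## E Proof of Proposition 1

Assume (3) and let $t_0=(2L)^{-1/(q-1)}$. Then

$$\begin{aligned}
f(x)+f(x+v)&\ge(1-t_0)F(x)+t_0F(x+v)-F(x+t_0v)\\
&=t_0D_F(x;v)-D_F(x;t_0v)\ \ge\ \tfrac{t_0}2D_F(x;v).
\end{aligned}$$

Combining this with (3) gives (S) with $\kappa=2L/t_0=(2L)^{q/(q-1)}$. For $b\ge1$, convexity gives $f(x)+b\langle\nabla F(x),x^*-x\rangle\le0$. Therefore

$$f(x+b(x^*-x))\le D_F(x;b(x^*-x))\le Lb^pD_F(x;x^*-x)\le\kappa b^pf(x),$$

which is (G).

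**1)** Condition (3) holds for convex quadratics and is preserved by sums and affine substitutions, so it suffices to check it for $\psi$. We have $\psi''(s)\asymp(\varsigma+|s|)^{\rho-2}$, and we claim that

$$D_\psi(s;h)=h^2\int_0^1(1-t)\psi''(s+th)\,dt\asymp h^2(\varsigma+|s|+|h|)^{\rho-2}.$$

If $|h|\le(\varsigma+|s|)/2$, then $\psi''$ varies by a bounded factor on the segment, and the claim follows. Otherwise $|s/h|\le2$ and $|h|\,|t+s/h|\le\varsigma+|s+th|\le3|h|$. The claim then follows because $\int_0^1(1-t)|t+s/h|^{\rho-2}dt\asymp1$ for $\rho>1$. Thus $D_\psi(s;th)/D_\psi(s;h)$ lies between constant multiples of $t^2$ and $t^\rho$.

**2)** Let $\phi(t)=D_F(x;tv)$. Then $t\phi'(t)=\phi(t)+D_F(x+tv;-tv)$, which lies between $q\phi(t)$ and $p\phi(t)$. Hence $\phi(t)/t^q$ is nondecreasing and $\phi(t)/t^p$ is nonincreasing, which is (3) with $L=1$. ∎
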